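# A short proof of global convergence of the block BNS method for uniformly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vlček and Lukšan proved that their block BNS limited-memory method, with a Wolfe line search, converges globally for uniformly convex functions with bounded second derivatives. A short self-contained proof of this theorem is given, under the same assumptions and for all update types of their algorithm. The variable metric matrix is positive definite, depends continuously on the stored vectors, and does not change when a block of these vectors is rescaled. After rescaling, the stored vectors lie in a fixed compact set, which gives a uniform angle condition without any estimate of the individual updates. Under the same assumptions, the function values converge linearly, with a non-explicit factor independent of the number of variables.

**Keywords:** Unconstrained minimization, limited-memory methods, block BFGS update, global convergence, scale invariance, compactness

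## 1 Introduction

In this note we simplify the convergence theory of the block BNS method of Vlček and Lukšan, see [9] and the later article [10], for the problem

$$\min f(x):\ x\in\mathcal R^N .$$

Given $x_0$, the method sets $x_{k+1}=x_k+s_k$, where $s_k=t_kd_k$, $d_k=-H_kg_k$ and $g_k=\nabla f(x_k)$. With $f_k=f(x_k)$, the stepsize $t_k>0$ is required to satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1\,g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\varepsilon_2\,g_k^Ts_k, \tag{1.1}$$

where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. We write $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. The matrix $H_{k+1}$ is built from the latest few pairs $(s_j,y_j)$, grouped into blocks. Its formula combines the compact representation of Byrd, Nocedal and Schnabel (BNS), see [1], with the block BFGS update of Schnabel [8]. In general this matrix is not symmetric.

The main theorem of [9], Theorem 6.1, states that for a uniformly convex function with bounded second derivatives either some $g_k$ vanishes or $|g_k|\to0$. Its proof adapts the trace and determinant technique used by Liu and Nocedal [5] for the L-BFGS method. The lack of symmetry makes this laborious. The proof needs inverse and determinant formulas for the block update and four lemmas on traces and determinants. It follows $H^{-1}$, the symmetric part of $H^{-1}$ and the inverse of the symmetric part of $H$ through the updates. An update with corrected vectors requires a second chain of estimates.

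Shorter arguments based on operator norms are known for symmetric updates, see Gower, Goldfarb and Richtárik [3] for blocks of Hessian-vector products and Mannel, Aggrawal and Modersitzki [6] for L-BFGS. These also pass bounds from one update to the next, and their results do not cover the unsymmetric matrices of [9].

We do not follow the updates at all. We regard the final matrix as a function of the stored vectors and check that it is continuous, positive definite and invariant under rescaling of each block. The safeguard of the algorithm confines the rescaled vectors to a compact set. On this set the cosine of the angle between $v$ and $Hv$ has a positive minimum, and convergence follows. No result of [9] is used, only the definition of its algorithm.

Two ingredients are known for a single block update. The positivity argument goes back to [8], see also [2, Lemma 3.1] and [9, Theorem 2.3(d)]. Invariance under a change of basis within a block is noted in [2], [3] and [9, Theorem 2.3(a)]. The last step, from the angle condition to convergence, is the classical argument of Wolfe and Zoutendijk, see [7]. Our contribution is to use invariance and compactness in place of the matrix estimates.

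Section 2 defines the matrix and proves its three properties. Section 3 states the algorithm and its safeguard, and Section 4 proves convergence.

We denote by $|\cdot|$ the Euclidean norm and by $\|\cdot\|_F$ the Frobenius norm. A square matrix $A$, symmetric or not, is called positive definite if $v^TAv>0$ for all $v\ne0$. Such a matrix is nonsingular, and its principal submatrices are positive definite.

## 2 The block BNS matrix

Let $S,Y\in\mathcal R^{N\times m}$ be split as $S=[S_{[1]},\dots,S_{[n]}]$, $Y=[Y_{[1]},\dots,Y_{[n]}]$, where $S_{[i]}$ and $Y_{[i]}$ have $m_i\ge1$ columns. Let $s,y$ be the last columns of $S,Y$, and put

$$b=s^Ty,\qquad \zeta=b/|y|^2,\qquad M_i=S_{[i]}^TY_{[i]},\qquad A_i=\tfrac12(M_i+M_i^T).$$

Let $U$ be the block upper triangular part of $S^TY$, including the diagonal blocks $M_i$, and let $E=\mathrm{diag}[A_1,\dots,A_{n-1},M_n^T]$. The *basic form* of the block BNS matrix is

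$$H(S,Y)=W^TEW+\zeta\,(I-YW)^T(I-YW),\qquad W=U^{-1}S^T. \tag{2.1}$$

For $m_n\ge2$ there is also a *corrected form*. Let $s_-,y_-$ be the next to last columns of $S,Y$, and put

$$b_-=s_-^Ty_-,\qquad \alpha=s^Ty_-/b_-,\qquad \beta=s_-^Ty/b_-,\qquad \hat b=b-\alpha\beta b_- .$$

Let $\check S$ be $S$ without its last column, let $\check U,\check E$ be $U,E$ without their last row and column, and let $e=(0,\dots,0,1)^T\in\mathcal R^{m-1}$. The corrected form is (2.1) with $U,E$ replaced by

$$\tilde U=\begin{bmatrix}\check U&\check S^Ty\\ \alpha e^T\check U&b\end{bmatrix},\qquad
\tilde E=\begin{bmatrix}\check E&\beta\check Ee\\ \beta e^T\check E&\beta^2b_-+\hat b\end{bmatrix}. \tag{2.2}$$

These two forms are (4.10)–(4.12) and (4.17)–(4.19) of [9], with the choices $H_I=\zeta I$ and $C_{[i]}=\check C_{[n]}=I$ made in its algorithm.

By a *pattern* we mean the block sizes $m_1,\dots,m_n$ together with the choice of form.

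**Lemma 2.1.** *Fix a pattern, and let $\Omega$ be the set of pairs $(S,Y)$ for which $A_1,\dots,A_n$ are positive definite. Then on $\Omega$*

*(a) $H(S,Y)$ is well defined and continuous,*

*(b) $H(S,Y)$ is positive definite,*

*(c) $H(SD,YD)=H(S,Y)$ for every $D=\mathrm{diag}[\lambda_1I_{m_1},\dots,\lambda_nI_{m_n}]$ with all $\lambda_i>0$.*

**Proof.** All $M_i$ are positive definite. Hence $b>0$, $y\neq0$, $\zeta>0$, the matrix $U$ is nonsingular and $E$ is positive definite.

For the corrected form we likewise have $b_->0$, $\check U$ nonsingular and $\check E$ positive definite. With $z=(0,\dots,0,-\alpha,1)^T\in\mathcal R^{m_n}$,

$$\hat b=(s-\alpha s_-)^T(y-\alpha y_-)=z^TM_nz>0 .$$

Subtracting $\alpha$ times row $m-1$ of $\tilde U$ from row $m$ turns the latter into $(0,\dots,0,\hat b)$, so $\tilde U$ is nonsingular. Since $e^T\check Ee=b_-$, for $p\in\mathcal R^{m-1}$ and $\tau\in\mathcal R$ we have

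$$\begin{bmatrix}p\\ \tau\end{bmatrix}^T\tilde E\begin{bmatrix}p\\ \tau\end{bmatrix}=(p+\beta\tau e)^T\check E\,(p+\beta\tau e)+\hat b\,\tau^2,$$

so $\tilde E$ is positive definite. From now on $U,E$ denote the matrices of either form.

(a) The entries of $H$ are rational functions of $(S,Y)$ whose denominators do not vanish on $\Omega$.

(b) For $v\in\mathcal R^N$ and $u=Wv$, formula (2.1) gives

$$v^THv=u^TEu+\zeta\,|v-Yu|^2\ge0 .$$

Equality forces $u=0$ and then $v=0$.

(c) Replacing $S,Y$ by $SD,YD$ does not change $\zeta$. In the corrected form the last two columns share the factor $\lambda_n$, so $\alpha$ and $\beta$ do not change either. Thus in both forms $U,E,W$ become $DUD$, $DED$, $D^{-1}W$, and the products $W^TEW$ and $YW$ remain the same. □

## 3 Implementation

Our proof needs only one property of the splitting, namely that for a fixed $\varepsilon_D\in(0,1)$

$$A_i\ \text{is positive definite}\quad\text{and}\quad\det A_i\ge(\varepsilon_D\,\mathrm{Tr}\,A_i)^{m_i},\qquad i=1,\dots,n. \tag{3.1}$$

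We therefore state the method with all other choices left free.

**Algorithm 3.1**

*Data:* A memory size $\hat m\ge1$, parameters $\varepsilon_1,\varepsilon_2$ as in (1.1), and $\varepsilon_D\in(0,1)$.

*Step 0: Start.* Take $x_0\in\mathcal R^N$, $H_0=I$ and $k=0$.

*Step 1: Line search.* If $g_k=0$, stop. Otherwise put $d_k=-H_kg_k$ and $x_{k+1}=x_k+t_kd_k$, with $t_k>0$ satisfying (1.1).

*Step 2: Blocks.* Put $m=\min(k+1,\hat m)$, $S=[s_{k-m+1},\dots,s_k]$ and $Y=[y_{k-m+1},\dots,y_k]$. Choose any pattern for which (3.1) holds.

*Step 3: New matrix.* Put $H_{k+1}=H(S,Y)$, increase $k$ by one and go to Step 1.

Algorithm 5.1 of [9] makes the choice in Step 2 by its Procedures 5.2 and 5.3, which form the blocks from the last to the first. For each block, certain tolerances determine a candidate range of consecutive indices. Let $\bar A$ be the symmetric part of the corresponding principal submatrix of $S^TY$. Gaussian elimination is applied to $\bar A$, starting from the bottom right corner, and indices are accepted as long as their pivots exceed $\varepsilon_D\mathrm{Tr}\,\bar A$. As in the proof given in [9], this is the trace before elimination. The block then consists either of the accepted indices or of a single index. The corrected form is selected only if $m_n\ge4$. The remaining option in [9], an ordinary BFGS update at the end, is the basic form with $m_n=1$.

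The next lemma shows that this algorithm is a special case of Algorithm 3.1. The same observation opens the proof in [9].

**Lemma 3.1.** *If $b_j>0$ for all stored pairs, the blocks just described satisfy (3.1).*

**Proof.** For a single index we have $A_i=b_j>0$, and (3.1) holds because $\varepsilon_D<1$. Otherwise $A_i$ is a trailing principal submatrix of $\bar A$, and its pivots are the accepted ones. The diagonal entries $b_j$ of $\bar A$ are positive, so these pivots exceed $\varepsilon_D\mathrm{Tr}\,\bar A\ge\varepsilon_D\mathrm{Tr}\,A_i>0$. A symmetric matrix with positive pivots is positive definite, and its determinant is their product. □

**Remark 3.1.** In [9] the vector $H_{k+1}g_{k+1}$ is evaluated by formulas (4.29) and (4.32), which are (2.1) multiplied out, with $U$ or $\tilde U$ written as a product of two triangular matrices. These factors exist, because the trailing principal minors of the diagonal blocks are nonzero. For $M_i$ this follows from positive definiteness. For the last block of $\tilde U$, the minor of order one is $b$, and by the row operation in the proof of Lemma 2.1 each larger one is $\hat b$ times a principal minor of $M_n$.

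## 4 Global convergence

We use the same assumption as [9].

**Assumption 4.1.** *The function $f:\mathcal R^N\to\mathcal R$ is twice differentiable and bounded below. There are constants $0<\underline G\le\overline G<\infty$ such that for every $x\in\mathcal R^N$ the eigenvalues of the Hessian $G(x)$ lie in $[\underline G,\overline G]$.*

**Theorem 4.1.** *Under Assumption 4.1, Algorithm 3.1 is well defined, and either it stops with $g_k=0$ for some $k$, or $\lim_{k\to\infty}|g_k|=0$. In particular, this holds for Algorithm 5.1 of [9].*

**Proof.** If $H_k$ is positive definite and $g_k\ne0$, then $g_k^Td_k<0$. Along a descent direction of a continuously differentiable function that is bounded below, a stepsize satisfying (1.1) exists, see [7, Lemma 3.1]. The second condition in (1.1) gives

$$b_k\ge(1-\varepsilon_2)(-g_k^Ts_k)>0. \tag{4.1}$$

Thus Step 2 can be carried out by Lemma 3.1, and $H_{k+1}$ is positive definite by Lemma 2.1. By induction the algorithm is well defined. We now consider the iterations with $g_k\ne0$.

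*(i) The difference vectors.* We have $y_k=G_ks_k$, where $G_k=\int_0^1G(x_k+\tau s_k)\,d\tau$ is symmetric with eigenvalues in $[\underline G,\overline G]$. Since $b_k=s_k^TG_ks_k$, it follows that

$$b_k\le\overline G\,|s_k|^2,\qquad |s_k|^2+|y_k|^2\le Kb_k,\qquad\text{where } K=1/\underline G+\overline G. \tag{4.2}$$

*(ii) The angle condition.* For a given pattern, let $\mathcal C$ be the set of all pairs $(S,Y)$ such that, for $i=1,\dots,n$,

$$A_i\ \text{is positive semidefinite},\qquad \det A_i\ge\varepsilon_D^{m_i},\qquad \|S_{[i]}\|_F^2+\|Y_{[i]}\|_F^2\le K .$$

This set is closed and bounded. It lies in $\Omega$, since a symmetric positive semidefinite matrix with nonzero determinant is positive definite. By Lemma 2.1(a) and (b), the function

$$\varphi(S,Y,v)=\frac{v^TH(S,Y)\,v}{|H(S,Y)\,v|}$$

is continuous and positive on the compact set $\mathcal C\times\{v:|v|=1\}$. There are only finitely many patterns with $m\le\hat m$. Hence there is one constant $c\in(0,1]$ such that $\varphi\ge c$ on all these sets.

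Now let $S,Y$ be the matrices in Step 2, and form $D$ with $\lambda_i=(\mathrm{Tr}\,A_i)^{-1/2}$. Since $\mathrm{Tr}\,A_i$ is the sum of the numbers $b_j$ over block $i$, relations (3.1) and (4.2) show that $(SD,YD)\in\mathcal C$. By Lemma 2.1(c), $H_{k+1}=H(SD,YD)$. Taking $v=g_{k+1}/|g_{k+1}|$, and recalling that $H_0=I$, we obtain

$$-g_k^Ts_k\ge c\,|g_k|\,|s_k|,\qquad k\ge0. \tag{4.3}$$

*(iii) The decrease of $f$.* Relations (4.1)–(4.3) give $\overline G\,|s_k|\ge(1-\varepsilon_2)\,c\,|g_k|$. The first condition in (1.1) and (4.3) then yield

$$f_k-f_{k+1}\ge\varepsilon_1c\,|g_k|\,|s_k|\ge\gamma\,|g_k|^2,\qquad \gamma=\varepsilon_1(1-\varepsilon_2)\,c^2/\,\overline G. \tag{4.4}$$

If the algorithm does not stop, then $\sum_k|g_k|^2<\infty$, because $f$ is bounded below. Hence $|g_k|\to0$. □

This completes the proof of the theorem of [9]. A few more lines give a rate of convergence independent of $N$. We restrict the matrix to a subspace containing the stored vectors, as Li [4] does for a safeguarded L-BFGS method, and deduce the rate from (4.4) in the usual way, see [5].

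**Corollary 4.1.** *Let Assumption 4.1 hold and let $f^*=\min f$. There is $q\in(0,1)$, depending only on $\hat m,\varepsilon_1,\varepsilon_2,\varepsilon_D,\underline G,\overline G$, such that $f_{k+1}-f^*\le q\,(f_k-f^*)$ in every iteration of Algorithm 3.1.*

**Proof.** The constant $c$ above depends only on $N,\hat m,\varepsilon_D$ and $K$. Suppose that $N>N_0=2\hat m+1$, $(S,Y)\in\mathcal C$ and $|v|=1$. Choose $Q\in\mathcal R^{N\times N_0}$ with orthonormal columns whose range contains $v$ and the columns of $S$ and $Y$. Write $S=QS'$, $Y=QY'$ and $v=Qv'$.

All inner products are preserved. Hence $|v'|=1$, and $(S',Y')$ belongs to the set $\mathcal C$ for dimension $N_0$ and gives the same $U,E,\zeta$ in either form. By (2.1), $H(S,Y)\,Q=Q\,H(S',Y')$, so $\varphi(S,Y,v)=\varphi(S',Y',v')$. The smallest of the constants $c$ for the dimensions $1,\dots,N_0$ is therefore valid in every dimension.

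Minimizing both sides of

$$f(x)\ge f_k+g_k^T(x-x_k)+\tfrac12\underline G\,|x-x_k|^2$$

over $x$ gives $|g_k|^2\ge2\underline G\,(f_k-f^*)$. By (4.4), the assertion holds with $q=1-2\underline G\gamma\in(0,1)$. □

## 5 Conclusions

For uniformly convex functions with bounded second derivatives, global convergence of the block BNS method follows from three elementary properties of its matrix and from compactness of the rescaled data. The proof never forms $H^{-1}$, needs no induction over the blocks, and treats the basic and corrected forms by one argument. It applies to every rule for choosing the blocks and the form that respects (3.1).

Unlike the proof in [9], it gives no formula for the constant in the angle condition. The theorem does not require one, and the constant obtained here can be taken independent of the number of variables.
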